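# THE SQUARE LAW FOR DEGENERATE DATA AUGMENTATION PROCEDURES

Claude

*Autonomous unpublished manuscript*

A data augmentation (DA) procedure is known to be locally consistent when its observed-data and augmented-data models are both regular. Otherwise it may have a growing order of degeneracy $d_n$, and Kamatani conjectured that, under suitable conditions, it then needs $d_n^2$ iterations. We prove this square law for stationary DA procedures in fixed i.i.d. models whose observed-data model is regular. The lower bound needs only a locally uniform order of degeneracy with doubling growth. The upper bound needs a second moment condition on the reciprocal of a Hellinger affinity, and it contains the local consistency theorem as the case $d_n=1$. If moreover $d_n\to\infty$, a Lindeberg condition holds and the scaled step converges in law, then the finite-dimensional distributions converge to those of an explicit Ornstein–Uhlenbeck process. No lower moment suffices for the square law: in a family of models with a common posterior and $d_n=\sqrt n$, the second moment condition is necessary, and every critical exponent larger than 2 occurs.

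*Key words and phrases:* Data augmentation, diffusion limit, Hellinger affinity, non-regular model, order of degeneracy, random environment.

## 1. Introduction

Data augmentation replaces a difficult posterior simulation by two easier ones. Given observations $x_n$ and an augmented-data model $P(dx,dy\mid\theta)$, the DA procedure repeats

$$\textbf{simulate}\quad y_n\sim P(dy_n\mid x_n,\theta_m),\qquad \theta_{m+1}\sim P(d\theta\mid x_n,y_n).\tag{1.1}$$

We ask how many repetitions are needed as the sample size $n$ grows.

If both models are regular, any diverging number suffices. This is the local consistency theorem of Kamatani (2014), which is Theorem 2.2.1 of Kamatani (2013c). It does not apply to an augmentation as simple as

$$y\sim N(0,1),\qquad x=1_{\{y\le\theta\}}.\tag{1.2}$$

Here the posterior has width $n^{-1/2}$, but a step has length $n^{-1}$. Kamatani (2013c) called the ratio $d_n$ of these scales the order of degeneracy. He noted that the sufficient number of iterations is $r_n=d_n^2$ for a mixture model and for a probit model (Kamatani (2013a, 2013b)), and conjectured that this holds in general under regularity conditions, which were left unspecified.

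We give such conditions, for a regular observed-data model and a stationary start.

- If $d_n$ is a locally uniform order of degeneracy with doubling growth, then order $d_n^2$ iterations are necessary (Theorem 2.2.1 (i)).
- Let $\rho$ be the Hellinger affinity between the laws of $y\mid x$ at two nearby parameters. A moment condition on $\rho^{-2\kappa}$, $0<\kappa\le1$, makes order $d_n^{1+1/\kappa}$ iterations sufficient (Theorem 2.2.1 (ii)). The case $\kappa=1$ gives the square law.
- If in addition $d_n\to\infty$, a Lindeberg condition holds and the scaled step converges in law, we identify the limit on the time scale $d_n^2$ (Theorem 2.3.1).
- The exponent $1+1/\kappa$ cannot be improved. In particular, $d_n$ alone does not determine $r_n$ (Theorem 3.3.1).

The augmented-data model need not be smooth or log-concave, and its support may depend on $\theta$. Table 1 lists some consequences.

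**Table 1.** Order of degeneracy and exact order of local weak consistency. In the last row, the upper bound holds up to an arbitrarily small power of $n$.

| Subsection | Augmentation | $d_n$ | $r_n$ |
|---|---|---|---|
| 2.2 | Regular | $1$ | $1$ |
| 3.1 | Gamma latent variable, shape $\alpha<2$ | $n^{1/\alpha-1/2}$ | $n^{2/\alpha-1}$ |
| 3.2 | Cumulative link | $\sqrt n$ | $n$ |
| 3.3 | Barriers with finite mean | $\sqrt n$ | $n$ |
| 3.3 | Barriers with tail index $\tau<1$ | $\sqrt n$ | $n^{(1+1/\tau)/2}$ |

Later work on large-sample mixing has relied on other structure. Ascolani and Zanella (2024) prove bounded warm-start mixing times for regular hierarchical models. Qin and Hobert (2019), Johndrow *et al.* (2019) and Ascolani and Zanella (2025) analyze particular samplers for binary regression, and Ascolani *et al.* (2025) derive scaling limits for mixture samplers. Andrieu and Power (2026) transfer Poincaré inequalities from diffusions to chains that dominate a smoothing kernel, such as a ball walk. Our hypotheses concern the statistical model, and they allow the local mobility of the chain to be random and arbitrarily small. We know of no earlier general square law or diffusion limit for non-regular augmentations.

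Several tools are classical. We use two-point Hellinger bounds (Le Cam (1973)), paths (Diaconis and Stroock (1991)), the idea of weak Poincaré inequalities (Röckner and Wang (2001)), and medians over blocks (Nemirovsky and Yudin (1983)). The diffusion limit uses likelihood ratio processes (Ibragimov and Has'minskii (1981)), Hellinger transforms (Le Cam and Yang (2000)), and convergence of Dirichlet forms (Mosco (1994)), which Zanella *et al.* (2017) applied to MCMC. Subsection 3.3 realizes within a DA procedure the mechanism of the random barrier model of Kawazu and Kesten (1984).

Section 2 contains the general results and Section 3 the applications. Two appendices contain the posterior estimates and the proof of the diffusion limit.

Throughout, $x_n=(x^i)_{i\le n}$ and $y_n=(y^i)_{i\le n}$. The ball $\{u\in\mathbb R^d:|u|\le R\}$ is $B_R$, and $|A|$ is the Lebesgue measure of a set $A$. The standard normal density and distribution function are $\phi$ and $\Phi$. Constants $C$ may change from line to line.

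## 2. Order of weak consistency

### 2.1. Local properties

Let $\Theta\subset\mathbb R^d$ be open, and let the prior have a continuous positive density $p(\theta)$. The augmented-data model does not depend on $n$. It has a jointly measurable density $p(x,y\mid\theta)=p(x\mid\theta)p(y\mid x,\theta)$ with respect to a product $dx\,dy$ of $\sigma$-finite measures, where $p(\cdot\mid x,\theta)$ is always a probability density. We write $P_\theta$ and $E_\theta$ for i.i.d. sampling from this model, and put

$$Z_n(u)=\prod_{i=1}^n\frac{p(x^i\mid\theta+u/\sqrt n)}{p(x^i\mid\theta)}.$$

**ASSUMPTION 2.1** (Regular observed-data model). *The following hold at every $\theta\in\Theta$.*

(a) *$P(dx\mid\theta)$ is quadratic mean differentiable, with non-singular Fisher information $I(\theta)$.*

(b) *For each $\epsilon>0$ there are tests $\chi_n(x_n)$ with $E_\theta\chi_n\to0$ and $\sup_{|\vartheta-\theta|\ge\epsilon}E_\vartheta(1-\chi_n)\to0$.*

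(c) *$\sup_{u\in B_R}|\log Z_n(u)|=O_{P_\theta}(1)$ for each $R$.*

Conditions (a) and (b) are those of the Bernstein–von Mises theorem. Given (a), condition (c) follows from Taylor's formula if $\log p(x\mid\cdot)$ is $C^2$ and its Hessian has a locally uniform integrable bound.

Under $\mathbb P$, we draw $\theta_*$ from the prior and $x^1,x^2,\dots$ from $P_{\theta_*}$. For each $n$ we then run (1.1) from $\theta_0\sim P(d\theta\mid x_n)$. If $y_n$ is the variable drawn in the first iteration, then

$$(\theta_0,x_n,y_n)\ \text{ and }\ (\theta_1,x_n,y_n)\ \text{ both have the law }\ p(\theta)d\theta\,P_\theta(dx_n,dy_n).\tag{2.1}$$

Let $u_n$ be the coordinatewise posterior median, and put $U_m=\sqrt n(\theta_m-u_n)$. Let $\pi_n$ be the density of $U_0\mid x_n$, and let $\pi$ be that of $N(0,I(\theta_*)^{-1})$. By Appendix A,

$$\|\pi_n-\pi\|_1=o_{\mathbb P}(1),\qquad \sqrt n(u_n-\theta_*)=O_{\mathbb P}(1).\tag{2.2}$$

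For a bounded function $\psi$, put $I^n=\int\psi\pi_n$ and $I^n_M=M^{-1}\sum_{m<M}\psi(U_m)$.

**DEFINITION 2.1.1** (Kamatani (2013a, 2013c)). *A sequence $d_n$ is an order of degeneracy if $d_n|U_1-U_0|=O_{\mathbb P}(1)$. A sequence $r_n\ge1$ is an order of local weak consistency if $I^n_{M_n}-I^n=o_{\mathbb P}(1)$ for all bounded continuous $\psi$ whenever $M_n/r_n\to\infty$. Local consistency is the case $r_n=1$.*

We call an order of local weak consistency $r_n$ *exact* if $r_n=O(r_n')$ for every other such order $r'_n$.

Given $x_n$, the transition operator $K_n$ of $(U_m)$ is self-adjoint on $L^2(\pi_n)$ with spectrum in $[0,1]$, since it is a conditional expectation followed by its adjoint (Liu *et al.* (1994)). Its Dirichlet form is

$$\mathcal E_n(f)=\tfrac12\mathbb E[(f(U_1)-f(U_0))^2\mid x_n]=\min_g\mathbb E[(f(U_0)-g(x_n,y_n))^2\mid x_n].\tag{2.3}$$

Since $1-\lambda^m\le m(1-\lambda)$ on $[0,1]$, the spectral theorem gives

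$$\mathbb E[(f(U_m)-f(U_0))^2\mid x_n]\le 2m\,\mathcal E_n(f).\tag{2.4}$$

### 2.2. The square law

Let $d_n\ge1$ and $b_n=\sqrt n\,d_n$. We always assume the doubling condition that $b_n$ is nondecreasing and $b_{2n}\le2^ab_n$ for some $a>0$. Consequently

$$b_n\le(2n/m)^a\,b_m\qquad(m\le n).\tag{2.5}$$

Our first condition is a locally uniform version of the criterion in Lemma 2.2 (ii) of Kamatani (2013c). Let $\varphi$ be a nonzero linear map on $\mathbb R^d$.

**(D$_\varphi$)** *There are statistics $v_n(x_n,y_n)$ such that, for each compact $F\subset\Theta$, some $C$ satisfies*
$$\sup_{\theta\in F}P_\theta(b_n|v_n-\varphi(\theta)|>C)\le1/4\quad\text{for all large }n.$$

We write (D) when $\varphi$ is the identity. The second condition involves the conditional affinity

$$\rho(x;\vartheta,\vartheta')=\int\sqrt{p(y\mid x,\vartheta)\,p(y\mid x,\vartheta')}\,dy .$$

Recall that $\sqrt{1-\rho}$ satisfies the triangle inequality. Let $0<\kappa\le1$.

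**(R$_\kappa$)** *For each $\theta\in\Theta$ and $R>0$,*
$$\sup_{L>0}\ \limsup_{n\to\infty}\ \sup_{\vartheta,\vartheta'}\ nE_\theta\min\{\rho(x;\vartheta,\vartheta')^{-2\kappa}-1,\ Ld_n\}<\infty,$$
*where $\vartheta,\vartheta'$ lie within $R/\sqrt n$ of $\theta$ and $|\vartheta-\vartheta'|\le1/b_n$.*

It is enough that $E_\theta\rho^{-2\kappa}\le1+C/n$ for these pairs. The truncation is there to include every regular augmentation. Finally, put

$$\varepsilon_n(m)=\sup_{|\psi|\le1}\Big\|K_n^m\psi-\int\psi\pi_n\Big\|_{L^2(\pi_n)},$$

where the supremum is over all measurable $\psi$.

**THEOREM 2.2.1** (Square law). *Let Assumption 2.1 and the doubling condition hold.*

(i) *Under* (D$_\varphi$)*, every order $r_n$ of local weak consistency satisfies $d_n^2=O(r_n)$.*

(ii) *Under* (R$_\kappa$)*, $\varepsilon_n(M_n)=o_{\mathbb P}(1)$ whenever $M_n/d_n^{1+1/\kappa}\to\infty$, and $d_n^{1+1/\kappa}$ is an order of local weak consistency. If $d_n$ is bounded, Assumption 2.1* (c) *is not needed.*

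*In particular, under* (D$_\varphi$) *and* (R$_1$) *the exact order is $d_n^2$.*

By the Cauchy–Schwarz inequality, (ii) also gives convergence in total variation from initial laws whose densities relative to $\pi_n$ are bounded in $L^2(\pi_n)$.

We need two lemmas. The first shows that (D$_\varphi$) already rules out heavy-tailed steps.

**LEMMA 2.1.** *Under Assumption 2.1 and* (D$_\varphi$)*, the variable $S_n=b_n|\varphi(\theta_1-\theta_0)|$ is $O_{\mathbb P}(1)$, and*
$$\mathbb E[\min\{S_n,d_n\}^3\mid x_n]=O_{\mathbb P}(1).$$

PROOF. Fix a compact set $F$, and let the bound in (D$_\varphi$) hold for $n\ge n_0$. For $1\le k\le n/n_0$, form $k$ disjoint blocks of $m=\lfloor n/k\rfloor$ augmented observations. Let $\tilde v$ be the coordinatewise median of the $k$ values of $v_m$.

For $\theta\in F$, Hoeffding's inequality shows that more than half of these values lie within $C/b_m$ of $\varphi(\theta)$, except with probability at most $e^{-k/8}$. By (2.5), $b_n\le(4k)^ab_m$. Comparing both $\varphi(\theta_0)$ and $\varphi(\theta_1)$ with $\tilde v$ and using (2.1), we obtain

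$$\mathbb P(\theta_0,\theta_1\in F,\ S_n>Ck^a)\le2e^{-k/8}\qquad(1\le k\le n/n_0).$$

As $F$ can have prior probability close to 1, $S_n$ is tight. Since $d_n$ grows at most polynomially, summation over $k$ shows that $\mathbb E[\min\{S_n,d_n\}^3;\ \theta_0,\theta_1\in F]$ is bounded.

The rest of the conditional expectation is at most $2d_n^3\,\mathbb P(\theta_0\notin F\mid x_n)$. By (A.2), this tends to 0 in probability on the event that $\theta_*$ is interior to $F$. That event can be given probability arbitrarily close to 1. $\square$

Let $q_u$ be the density of $y_n$ given $x_n$ at the local parameter $u$. Put $\rho_n(u,v)=\int\sqrt{q_uq_v}\,dy_n$, which is the product of the $n$ individual affinities.

**LEMMA 2.2.** *For each bounded measurable $f$ there is a function $e_f\ge0$ such that $\int e_f^2\pi_n=\mathcal E_n(f)$ and, for all local parameters $u,v$,*
$$\rho_n(u,v)\,|f(u)-f(v)|\le e_f(u)+e_f(v).$$

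PROOF. Let $g$ be a bounded minimizer in (2.3), and put $e_f(u)^2=\int(f(u)-g)^2q_u\,dy_n$. Integrate $|f(u)-f(v)|\le|f(u)-g|+|f(v)-g|$ against $\sqrt{q_uq_v}$, and apply the Cauchy–Schwarz inequality. $\square$

PROOF OF THEOREM 2.2.1. (i) Take $\psi(u)=\min\{|\varphi(u)|,1\}$. Lemma 2.1 gives $\mathcal E_n(\psi)=O_{\mathbb P}(d_n^{-2})$. By (2.4), $I^n_{M_n}-I^n_1=o_{\mathbb P}(1)$ along any subsequence on which $M_n=o(d_n^2)$.

By (2.2), the conditional variance of $I^n_1$ converges to $\mathrm{Var}_\pi\psi>0$. Hence $I^n_{M_n}-I^n$ does not tend to 0 along such a subsequence. If $r_n/d_n^2\to0$ along a subsequence, the choice $M_n=\lceil\sqrt{r_n}\,d_n\rceil$ on it shows that $r_n$ is not an order.

(ii) By dominated convergence, it suffices to work under $P_\theta$ for a fixed $\theta$. Since $\varepsilon_n$ is unchanged by translation, we center the local coordinate at $\theta$ in this proof, and write $\tilde\pi_n$ for the posterior density.

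Fix $R\ge1$ and put $N=\lceil2Rd_n\rceil$. For $u,v\in B_R$, let $u^{(k)}=u+k(v-u)/N$, and define the resistance of this path by

$$W_n(u,v)=\sum_{k=0}^{N-1}\rho_n(u^{(k)},u^{(k+1)})^{-2}\left\{\frac1{\tilde\pi_n(u^{(k)})}+\frac1{\tilde\pi_n(u^{(k+1)})}\right\}.$$

We first show that, for each pair $u,v$,

$$W_n(u,v)=O_{P_\theta}(N^{1/\kappa}).\tag{2.6}$$

Consecutive points correspond to parameters at distance at most $1/b_n$. Let $\Delta_{ik}$ be the value of $\rho^{-2\kappa}-1$ for the observation $x^i$ and the $k$th edge. By (R$_\kappa$), there is a $C$ independent of $L$ such that, for each $L$ and all large $n$,

$$P_\theta\Big(\max_{i,k}\Delta_{ik}>Ld_n\Big)\le\frac{NC}{Ld_n}\le\frac{3RC}L,\qquad E_\theta\sum_k\prod_i(1+\min\{\Delta_{ik},Ld_n\})\le Ne^C .$$

Thus $\sum_k\rho_n^{-2\kappa}=O_{P_\theta}(N)$, and so $\sum_k\rho_n^{-2}\le(\sum_k\rho_n^{-2\kappa})^{1/\kappa}=O_{P_\theta}(N^{1/\kappa})$. Now (2.6) follows from (A.1). If $d_n$ is bounded, the points $u^{(k)}$ range over a finite set, and the pointwise form of (A.1) suffices.

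Let $|\psi|\le1$ and $f=K_n^{M_n}\psi$. Then $|f|\le1$ and $\mathcal E_n(f)\le\sup_{0\le\lambda\le1}\lambda^{2M_n}(1-\lambda)\le1/M_n$. Where $W_n$ is finite, Lemma 2.2 and the Cauchy–Schwarz inequality give

$$(f(u)-f(v))^2\le W_n(u,v)\sum_{k=0}^{N-1}\left\{(e_f^2\tilde\pi_n)(u^{(k)})+(e_f^2\tilde\pi_n)(u^{(k+1)})\right\}.$$

Integrating first over $u$ with $v-u$ fixed, we see that the sum has integral at most $2N|B_{2R}|/M_n$ over $B_R^2$. Put $A_n=(M_n/N^{1+1/\kappa})^{1/2}$, which tends to infinity. Then

$$\iint_{B_R^2}(f(u)-f(v))^2\,du\,dv\le\frac{2|B_{2R}|}{A_n}+4\big|\{(u,v)\in B_R^2:W_n>A_nN^{1/\kappa}\}\big|=:\eta_n .$$

The bound $\eta_n$ does not depend on $\psi$. By (2.6) and dominated convergence, $E_\theta\eta_n\to0$.

Let $H=2\sup\pi$. The posterior probability of $\{\tilde\pi_n>H\}$ is at most $2\|\pi_n-\pi\|_1$. Writing the variance of $f$ as a double integral, we obtain

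$$2\varepsilon_n(M_n)^2\le H^2\eta_n+16\|\pi_n-\pi\|_1+8\int_{B_R^c}\tilde\pi_n .$$

Letting $n\to\infty$ and then $R\to\infty$ proves the first claim.

The function $\varepsilon_n$ is nonincreasing and at most 1. Hence, for $|\psi|\le1$ and any $M'$,

$$\mathbb E[(I_M^n-I^n)^2\mid x_n]\le\frac2M\sum_{m<M}\varepsilon_n(m)\le\frac{2M'}M+2\varepsilon_n(M').$$

Choosing $M'_n=o(M_n)$ with $M_n'/d_n^{1+1/\kappa}\to\infty$ proves the second claim. $\square$

To check (R$_\kappa$), we use the inequality

$$1-\rho(x;\theta,\vartheta)\le\frac2{p(x\mid\theta)}\int\Big(\sqrt{p(x,y\mid\vartheta)}-\sqrt{p(x,y\mid\theta)}\Big)^2dy.\tag{2.7}$$

It follows from $c\|e'-e\|\le2\|c'e'-ce\|$, which holds for unit vectors $e,e'\in L^2(dy)$ and $c,c'\ge0$.

**COROLLARY 2.2.2** (Local consistency). *If the augmented-data model is quadratic mean differentiable at every $\theta$, and Assumption 2.1* (a)*,* (b) *hold, then the DA procedure is locally consistent.*

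PROOF. Take any sequences $\vartheta_n,\vartheta'_n$ within $R/\sqrt n$ of $\theta$. Along either sequence, $n$ times the integral in (2.7) is relatively compact in $L^1(dx)$, by quadratic mean differentiability. Hence $n(1-\rho(x;\vartheta_n,\vartheta_n'))$ is uniformly integrable under $P_\theta$, and its mean is eventually bounded in terms of $\theta$ and $R$. In particular $nP_\theta(\rho<1/2)\to0$. Since
$$\min\{\rho^{-2}-1,L\}\le6(1-\rho)+L1_{\{\rho<1/2\}},$$
condition (R$_1$) holds with $d_n=1$. $\square$

This contains Theorem 2.2.1 of Kamatani (2013c), without its positivity condition on $p(x,y\mid\theta)$. Indeed, quadratic mean differentiability passes to marginals (Le Cam and Yang (1988)). The testing and identifiability conditions assumed there imply (b) by Lemma 10.6 of van der Vaart (1998).

### 2.3. Diffusion limit

For an exact limit, we require that no single observation obstruct the chain, and that the scaled step converge in law.

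**(L)** *Each $\theta$ has a neighborhood such that $\Delta=\rho(x;\vartheta,\vartheta')^{-2}-1$ satisfies*
$$nE_\theta\Delta=O(1),\qquad nE_\theta[\Delta;\ \Delta>\eta]\to0\quad\text{for all }\eta>0,$$
*uniformly over $\vartheta,\vartheta'$ in that neighborhood with $|\vartheta-\vartheta'|\le1/b_n$.*

**(C)** *For almost every $\theta$, the law of $b_n(\theta_1-\theta_0)$ given $\theta_0=\theta$ converges weakly to a probability measure $\nu_\theta$.*

Condition (L) implies (R$_1$). Condition (C) is not conditional on $x_n$. By (2.1), it only says that a draw from the augmented-data posterior, viewed as an estimator, has a limit law under $P_\theta$.

**THEOREM 2.3.1** (Diffusion limit). *Suppose that $d_n\to\infty$, and that Assumption 2.1, the doubling condition,* (D)*,* (L) *and* (C) *hold. Then $V(\theta)=\frac12\int ss^T\nu_\theta(ds)$ is finite and positive definite for almost every $\theta$. Given $\theta_*$, let $X$ be the stationary solution of*

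$$dX_t=-V(\theta_*)I(\theta_*)X_t\,dt+\sqrt{2V(\theta_*)}\,dW_t,$$

*where $W$ is a standard Brownian motion. For $0\le t_1<\dots<t_k$ and bounded measurable $\psi_1,\dots,\psi_k$,*

$$\mathbb E\Big[\prod_j\psi_j(U_{\lfloor t_jd_n^2\rfloor})\,\Big|\,x_n\Big]\to\mathbb E\Big[\prod_j\psi_j(X_{t_j})\,\Big|\,\theta_*\Big]\quad\text{in probability}.\tag{2.8}$$

The proof is in Appendix B. By dominated convergence, the theorem gives the exact Monte Carlo error: if $M_n/d_n^2\to T\in(0,\infty)$, then in probability

$$\mathbb E[(I^n_{M_n}-I^n)^2\mid x_n]\to\frac2T\int_0^T\Big(1-\frac tT\Big)\mathrm{Cov}(\psi(X_0),\psi(X_t)\mid\theta_*)\,dt .$$

The matrix $V$ plays the role of the inverse augmented-data information, although that information need not exist.

### 2.4. First example

Consider (1.2) with $b_n=n$. For $\vartheta<\vartheta'$, the value of $\rho^2$ is $\Phi(\vartheta)/\Phi(\vartheta')$ if $x=1$, and $\Phi(-\vartheta')/\Phi(-\vartheta)$ if $x=0$. Hence (L) holds. Condition (D) holds with $v_n=\max\{y^i:x^i=1\}$.

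The augmented-data posterior is the prior restricted to the gap between the $y^i$ that contains $\theta$. Thus $\nu_\theta$ is the law of a uniform point of $[-E_1/\phi(\theta),E_2/\phi(\theta)]$, where $E_1,E_2$ are independent standard exponential variables. This gives

$$V(\theta)=\frac1{2\phi(\theta)^2},\qquad V(\theta)I(\theta)=\frac1{2\Phi(\theta)\Phi(-\theta)}.$$

We recover an Ornstein–Uhlenbeck limit on the time scale $n$, as reported for the probit sampler in Kamatani (2013a, 2013b), without expanding the drift.

## 3. Application

### 3.1. Singular latent density

Consider the frontier-type model

$$y=\theta+\xi,\qquad x=y+\zeta,\qquad\theta\in\mathbb R.\tag{3.1}$$

Here $\xi$ has the $\mathrm{Gamma}(\alpha,1)$ density $f$, and $\zeta$ is independent of $\xi$ and has a fixed Student density $g$.

**PROPOSITION 3.1.** *For $0<\alpha<2$, the exact order of local weak consistency is $n^{2/\alpha-1}$. For $\alpha=1$, Theorem 2.3.1 applies with $V=1$.*

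PROOF. Since $|g'|,|g''|\le Cg$, the first two derivatives of $\log(f*g)$ are bounded. Thus this location family satisfies Assumption 2.1, with tests based on the sample median. Condition (D) holds with $b_n=n^{1/\alpha}$ and $v_n=\min_iy^i$.

For some $k$, we have $g(z-z')\le Cg(z)(1+|z'|)^k$ for all $z,z'$. It follows that $p(x\mid\vartheta)\ge g(x-\vartheta)/C$. By (2.7), for $0<t\le1$ and all $x$ and $\vartheta$,

$$1-\rho(x;\vartheta,\vartheta+t)\le C\int_0^\infty\big(\sqrt{f(y-t)}-\sqrt{f(y)}\big)^2(1+y)^k\,dy\le Ct^\alpha .$$

For the last step, the range $y\le2t$ contributes $O(t^\alpha)$. By the mean value theorem, the rest is at most $Ct^2\int_t^\infty y^{\alpha-3}(1+y)^{k+2}e^{-y}dy=O(t^\alpha)$. Hence (L) holds, and Theorem 2.2.1 gives the order.

If $\alpha=1$, the augmented-data posterior is proportional to $p(\vartheta)e^{n\vartheta}1_{\{\vartheta<\min_iy^i\}}$. So (C) holds, with $\nu_\theta$ the law of $E_1-E_2$. $\square$

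### 3.2. Cumulative link model

Let $P(y\le j\mid\theta,x)=F(\alpha_j+\beta^Tx)$ with $c\ge3$ categories, where
$$-\infty=\alpha_0<\alpha_1=0<\alpha_2<\dots<\alpha_c=\infty$$
and the covariate $x$ is bounded. The pair $(x,y)$ is observed. The latent variable $z$ has density $f(z+\beta^Tx)$, where $f=F'$, and $y=j$ when $\alpha_{j-1}<z\le\alpha_j$. For the probit link, Proposition 3.5 of Kamatani (2013c) shows that the cutpoints have order of degeneracy $\sqrt n$.

**PROPOSITION 3.2.** *Suppose that $f$ is positive, continuous and of bounded variation, and that Assumption 2.1 holds. Then the exact order of local weak consistency of the DA procedure is $n$.*

PROOF. The map $\theta\mapsto f(z+\beta^Tx)1_{\{\alpha_{y-1}<z\le\alpha_y\}}$ is locally Lipschitz into $L^1(dz)$, and its integral is locally bounded away from 0. Both statements are uniform in $(x,y)$. Since $1-\rho$ is at most the total variation distance, we have $1-\rho\le C|\vartheta-\vartheta'|$ locally. Thus (R$_1$) holds with $b_n=n$.

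For fixed $t$ and large $n$, each $z^i$ falls in $(\alpha_2-t/n,\alpha_2]$ with probability at least $t/(Cn)$, uniformly on compact sets of parameters. Hence (D$_\varphi$) holds with $\varphi(\theta)=\alpha_2$ and $v_n=\max\{z^i:y^i\le2\}$. $\square$

### 3.3. Barriers created by the observations

Let the prior be $N(0,1)$, and let $G$ be any law on $[2,\infty)$. We observe $x=(z,w)$, where $z\sim N(\theta,1)$ and $w\sim G$ are independent. The latent variable is

$$y\mid x,\theta\sim\mathrm{Bernoulli}\big((1-1/w)1_{\{z\le\theta\}}\big).\tag{3.2}$$

The posterior is $N(\sum_iz^i/(n+1),1/(n+1))$ for every $G$. For each $x_n$ the chain is uniformly ergodic, because $y_n=0$ has probability at least $\prod_i(1/w^i)$ from every state. Each $z^i$ acts as a barrier of strength $w^i$.

**THEOREM 3.3.1** (Sharpness). *For every $G$, the model* (3.2) *satisfies Assumption 2.1 and* (D) *with $d_n=\sqrt n$, and every order of degeneracy is $O(\sqrt n)$. Moreover:*

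(i) *The following are equivalent: $d_n^2$ is an order of local weak consistency;* (R$_1$) *holds; $Ew<\infty$.*

(ii) *Let $P(w>t)=(2/t)^\tau$ for $t\ge2$, where $0<\tau<1$. Then $d_n^\gamma$ is an order of local weak consistency for every $\gamma>1+1/\tau$, and every such order $r_n$ satisfies $d_n^{1+1/\tau}=O(r_n)$.*

(iii) *If $P(w>t)=\log2/\log t$ for $t\ge2$, then no power of $n$ is an order of local weak consistency.*

PROOF. *Order of degeneracy.* Assumption 2.1 is clear. Put $v_n=\max\{z^i:y^i=1\}$, with $\max\emptyset=-\infty$. Then $v_n\le\theta$ under $P_\theta$, and

$$P_\theta(n(\theta-v_n)>t)\le\Big(1-\tfrac12\{\Phi(0)-\Phi(-t/n)\}\Big)^n\to e^{-t\phi(0)/2}.$$

This gives (D) with $b_n=n$.

Let $0<\delta<1$. With probability at least $1-\delta$, no $z^i$ lies within $\delta/n$ of $\theta_0$. On that interval the augmented-data posterior density is then proportional to the observed-data posterior density, which varies there by a factor $1+o_{\mathbb P}(1)$. Therefore $\limsup_n\mathbb P(n|\theta_1-\theta_0|\le\delta^2)\le2\delta$. So every order of degeneracy is $O(\sqrt n)$.

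*Upper bounds.* For $\vartheta<\vartheta'$ we have $\rho^{-2\kappa}-1=(w^\kappa-1)1_{\{\vartheta<z\le\vartheta'\}}$. Thus $Ew^\kappa<\infty$ implies (R$_\kappa$), and Theorem 2.2.1 (ii) gives the upper bounds in (i) and (ii).

*Lower bounds.* Choose $a_n\ge2$, and put $\bar w=\min\{w,a_n\}$ and $\lambda_n=E\bar w$. We claim that every order $r_n$ of local weak consistency satisfies

$$n\lambda_n=O(r_n),\qquad\text{provided that }a_n=o(\sqrt n\,\lambda_n).\tag{3.3}$$

Consider the test function

$$H_n(\vartheta)=\frac1{\sqrt n\,\lambda_n}\sum_{i=1}^n\bar w^i1_{\{z^i\le\vartheta\}}.$$

Under $P_\theta$, the increment $H_n(\theta+u/\sqrt n)-H_n(\theta)$ has mean tending to $\phi(0)u$ and variance at most $|u|a_n/(\sqrt n\lambda_n)\to0$. By monotonicity, it converges to $\phi(0)u$ in probability, locally uniformly in $u$. Hence

$$H_n(\theta_m)-H_n(\theta_*)-\phi(0)\sqrt n(\theta_m-\theta_*)=o_{\mathbb P}(1).\tag{3.4}$$

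By stationarity, the law of the left side does not depend on $m$.

Condition on $\theta_0$ and on all the $z^i$, and list those with $z^i\le\theta_0$ in decreasing order. By (2.1), their marks $(w_l,y_l)$ are i.i.d., with $w_l\sim G$ and $P(y_l=0\mid w_l)=1/w_l\le1/2$. Moreover,

$$\sqrt n\,\lambda_n\{H_n(\theta_0)-H_n(v_n)\}=\sum_l\bar w_l1_{\{y_1=\dots=y_l=0\}}.$$

The $L^2$ norm of this sum is at most $\sum_{l\ge1}2^{-(l-1)/2}(E[\bar w^2/w])^{1/2}\le4\sqrt{\lambda_n}$. Taking $g=H_n(v_n)$ in (2.3) and applying (2.4), we obtain

$$\mathbb E(H_n(\theta_m)-H_n(\theta_0))^2\le\frac{32m}{n\lambda_n}.$$

Together with (3.4), this gives $\max_{m\le M_n}\mathbb P(|U_m-U_0|>\epsilon)\to0$ along any subsequence on which $M_n=o(n\lambda_n)$. There $I^n_{M_n}-I^n_1=o_{\mathbb P}(1)$ for bounded Lipschitz $\psi$. Now (3.3) follows as in the proof of Theorem 2.2.1 (i).

It remains to choose $a_n$.

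- If $Ew=\infty$, take $a_n=2\sqrt n$. Then $\lambda_n\to\infty$, so $n$ is not an order. This completes (i).
- In (ii), $\lambda_n\asymp a_n^{1-\tau}$. Take $a_n=\epsilon_nd_n^{1/\tau}$, where $\epsilon_n\to0$ arbitrarily slowly. Then (3.3) gives $\epsilon_n^{1-\tau}d_n^{1+1/\tau}=O(r_n)$ for every such sequence, which forces $d_n^{1+1/\tau}=O(r_n)$.
- In (iii), $\lambda_n\ge a_n\log2/\log a_n$. Take $a_n=\exp(n^{1/4})$. $\square$

Given $\kappa<1$, letting $\tau\downarrow\kappa$ in (ii) shows that the exponent $1+1/\kappa$ in Theorem 2.2.1 cannot be lowered. The tail $P(w>t)=2/t$ shows that the square law can fail even when (R$_\kappa$) holds for every $\kappa<1$.

## 4. Concluding remarks

Under the conditions of Theorem 2.2.1 (i), the order of degeneracy always gives the lower bound $d_n^2$ on the number of iterations. Whether this bound is attained depends on barriers that the chain rarely crosses, which the typical step length does not reveal. Condition (R$_1$) controls them through a calculation with one observation.

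Our results concern a fixed model in a fixed dimension. They do not cover models that change with $n$, such as those in Subsections 3.1 and 3.2 of Kamatani (2013c). We have also not identified the limit process when (R$_1$) holds but (L) fails.

## Appendix A: Consequences of the regularity condition

Work under $P_\theta$. The posterior density of $\sqrt n(\vartheta-\theta)$ is
$$\tilde\pi_n(u)=p(\theta+u/\sqrt n)Z_n(u)/J_n,$$
where $J_n$ is the normalizing constant. Under Assumption 2.1 (a), (b), we use three results from van der Vaart (1998).

- Theorem 7.2: $\log Z_n(u)=O_{P_\theta}(1)$ for each $u$.
- Theorem 10.1: for a tight sequence $\xi_n$, the total variation distance between $\tilde\pi_n$ and $N(\xi_n,I(\theta)^{-1})$ tends to 0 in probability.
- Lemma 10.3: the tests in (b) can be chosen with $\sup_{|\vartheta-\theta|\ge\epsilon}E_\vartheta(1-\chi_n)\le e^{-cn}$ for some $c>0$ and all large $n$.

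The second result gives $\sqrt n(u_n-\theta)-\xi_n\to0$ in probability, and hence (2.2).

The variable $J_n\int_{B_1}\tilde\pi_n$ has bounded mean, since $E_\theta Z_n(u)\le1$. Also, $\int_{B_1}\tilde\pi_n$ is bounded away from 0 in probability. Thus $J_n=O_{P_\theta}(1)$, and (c) gives

$$\sup_{u\in B_R}1/\tilde\pi_n(u)=O_{P_\theta}(1).\tag{A.1}$$

Without (c), the same bound holds at each fixed $u$.

Condition (c) also gives $1/J_n=O_{P_\theta}(1)$. The mean of $(1-\chi_n)J_n\int_{|u|\ge\epsilon\sqrt n}\tilde\pi_n$ is at most $n^{d/2}e^{-cn}$. Therefore

$$P(|\vartheta-\theta|\ge\epsilon\mid x_n)=o_{P_\theta}(n^{-k})\qquad\text{for all }\epsilon,k>0.\tag{A.2}$$

## Appendix B: Convergence to the diffusion

Let $k_n(u,s)$ be the density of $(U_0,d_n(U_1-U_0))$ given $x_n$. We first show that conditioning on the data does not change the limit law of a step.

**LEMMA B.1.** *Under the conditions of Theorem 2.3.1, $\nu_\theta$ has a density for almost every $\theta$, and $\|k_n-\pi\otimes\nu_{\theta_*}\|_1=o_{\mathbb P}(1)$.*

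PROOF. Condition on $\theta_0=\theta$, where (C) holds, so that $(x_n,y_n)\sim P_\theta$. Put $\vartheta_s=\theta+s/b_n$ and

$$\Lambda_n(s)=\prod_i\frac{p(y^i\mid x^i,\vartheta_s)}{p(y^i\mid x^i,\theta)},\qquad w_n(s)=\frac{p(\vartheta_s)}{p(\theta)}Z_n(s/d_n).$$

Given $(x_n,y_n)$, the scaled step has density $\Pi_n=w_n\Lambda_n/\int w_n\Lambda_n$, taken to be 0 where $\vartheta_s\notin\Theta$.

*Step 1: reduction to finitely many points.* We have $E_\theta[\Lambda_n(s)\mid x_n]\le1$. By Assumption 2.1 (a) and $d_n\to\infty$,

$$E_\theta|w_n(s)\Lambda_n(s)-\Lambda_n(s)|\le E_\theta|w_n(s)-1|\to0\tag{B.1}$$

locally uniformly in $s$. If $|s-s'|\le(2k)^{-a}$ for an integer $k$, then $|\vartheta_s-\vartheta_{s'}|\le1/b_{kn}$ by (2.5). Applying (L) at sample size $kn$, we find that for bounded $s,s'$ and large $n$,

$$E_\theta|\Lambda_n(s)-\Lambda_n(s')|\le\{8nE_\theta(1-\rho(x;\vartheta_s,\vartheta_{s'}))\}^{1/2}\le C/\sqrt k.\tag{B.2}$$

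Fix $\epsilon>0$. By (B.1), (B.2), $\Lambda_n(0)=1$ and (C), there are $c>0$ and a cube $Q$ centered at 0 such that, for large $n$,

$$P_\theta\Big(\int_Qw_n\Lambda_n<c\Big)\le\epsilon,\qquad E_\theta\int_{Q^c}\Pi_n\le\epsilon .$$

By (B.1) and (B.2), we can divide $Q$ into cubes $Q_1,\dots,Q_J$ with centers $s_j$ so that, for large $n$,
$$E_\theta\Big\|w_n\Lambda_n1_Q-\sum_j\Lambda_n(s_j)1_{Q_j}\Big\|_1\le c\epsilon.$$
Put $\zeta_n=(\Lambda_n(s_j))_{j\le J}$ and

$$\Gamma(z)=\frac{\sum_jz_j1_{Q_j}}{\max\{c,\sum_jz_j|Q_j|\}}.$$

The map $\Gamma$ is bounded and continuous, with values in a finite-dimensional subspace of $L^1$. Since $g\mapsto g/\max\{c,\|g\|_1\}$ is $2/c$-Lipschitz on $L^1$,

$$\limsup_nE_\theta\|\Pi_n-\Gamma(\zeta_n)\|_1\le6\epsilon.\tag{B.3}$$

*Step 2: averaging over the data.* Let $\mathcal M$ be the weakly compact set of laws on $[0,\infty)^J$ whose coordinates have mean at most 1. For rational $\alpha_j\ge0$ with $\alpha_0:=1-\sum_{j\ge1}\alpha_j>0$, put
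$$T_\alpha(\mu)=\int\prod_jz_j^{\alpha_j}\mu(dz),\qquad 0^0=1.$$
These functionals are continuous on $\mathcal M$, by uniform integrability. They also separate points. Indeed, uniqueness of Laplace transforms determines each marginal on the set where its coordinates are positive, and inclusion–exclusion then determines $\mu$. Hence they generate the topology of $\mathcal M$.

Let $\mu_n\in\mathcal M$ be the law of $\zeta_n$ given $x_n$. With $s_0=0$,

$$T_\alpha(\mu_n)=\prod_ih(x^i),\qquad h(x)=\int\prod_{j=0}^Jp(y\mid x,\vartheta_{s_j})^{\alpha_j}dy .$$

For $t_0,\dots,t_J\ge0$ we have

$$0\le\sum_j\alpha_jt_j^2-\prod_jt_j^{2\alpha_j}\le C_\alpha\sum_j(t_j-t_0)^2.$$

The upper bound holds because the middle expression is continuous, is homogeneous of degree 2, and vanishes to second order on the diagonal. Consequently
$$0\le1-h(x)\le2C_\alpha\sum_j\{1-\rho(x;\theta,\vartheta_{s_j})\}.$$

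For parameters at distance at most $1/b_n$, the inequality $(1-\rho)^2\le\eta\Delta+\Delta1_{\{\Delta>\eta\}}$ and (L) give $nE_\theta(1-\rho)^2\to0$. The triangle inequality extends this to the pairs $(\theta,\vartheta_{s_j})$. Therefore

$$\mathrm{Var}\,T_\alpha(\mu_n)=(E_\theta h^2)^n-(E_\theta h)^{2n}\le nE_\theta(1-h)^2\to0 .$$

So the distance in $\mathcal M$ between $\mu_n$ and $E_\theta\mu_n$ tends to 0 in probability. The map $\mu\mapsto\int\Gamma\,d\mu$ is uniformly continuous on $\mathcal M$, and $\epsilon$ in (B.3) is arbitrary. It follows that

$$E_\theta\big\|E_\theta[\Pi_n\mid x_n]-E_\theta\Pi_n\big\|_1\to0 .$$

By (B.3), the sequence $E_\theta\Pi_n$ is totally bounded in $L^1$. By (C), it therefore converges in $L^1$ to a density of $\nu_\theta$.

*Step 3: integration over $\theta_0$.* Both $\theta_0$ and $\theta_*$ have the prior law, and their difference tends to 0 in probability. Lusin's theorem, applied to the measurable map $\theta\mapsto\nu_\theta\in L^1$, gives $\mathbb E\|\nu_{\theta_0}-\nu_{\theta_*}\|_1\to0$. Integrating Step 2 over the prior, we obtain $\mathbb E\|k_n-\pi_n\otimes\nu_{\theta_*}\|_1\to0$. The claim follows from (2.2). $\square$

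The next lemma concerns a deterministic sequence of data sets.

**LEMMA B.2.** *Let $d_n\to\infty$, let $\pi$ be the $N(0,I^{-1})$ density, and let $\nu$ be a probability density. Suppose that:*

(H1) *$k_n\to k:=\pi\otimes\nu$ in $L^1$.*

(H2) *$\sup_n\iint\min\{|s|,d_n\}^3k_n<\infty$.*

(H3) *For each $R$, after finitely many $n$ are discarded, the functions $1/\pi_n$ are bounded in $L^\infty(B_R)$, and the functions $\rho_n(u,u+s/d_n)^{-2}$ are uniformly integrable on $B_R\times B_1$.*

*Put $V=\frac12\int ss^T\nu(s)ds$, and let $T_t=e^{-tA}$ be the Ornstein–Uhlenbeck semigroup with Dirichlet form $\mathcal E(f)=\int(\nabla f)^TV\nabla f\,\pi$. If $m_n/d_n^2\to t>0$ and $\psi$ is bounded and measurable, then*
$$\|K_n^{m_n}\psi-T_t\psi\|_{L^2(\pi_n)}\to0.$$

PROOF. By (H1), $\pi_n\to\pi$ in $L^1$. The matrix $V$ is finite by (H1) and (H2), and positive definite because $\nu$ is a density. So the domain of $\mathcal E$ is the Gaussian Sobolev space $W^{1,2}(\pi)$, in which $C_c^\infty$ is dense.

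Put $A_n=d_n^2(1-K_n)$, $f_n=(1+A_n)^{-1}\psi$ and $f=(1+A)^{-1}\psi$. Both functions are bounded by $\|\psi\|_\infty$. They minimize, respectively,

$$F_n(g)=d_n^2\mathcal E_n(g)+\|g-\psi\|^2_{L^2(\pi_n)},\qquad F(g)=\mathcal E(g)+\|g-\psi\|^2_{L^2(\pi)}.$$

Write $D_ng(u,s)=d_n\{g(u+s/d_n)-g(u)\}$, so that $d_n^2\mathcal E_n(g)=\frac12\iint(D_ng)^2k_n$.

For $g\in C_c^\infty$, we have $|D_ng|\le C\min\{|s|,d_n\}$, and $D_ng\to s^T\nabla g$ uniformly for bounded $s$. Thus (H1) and (H2) give

$$F_n(g)\to F(g)\qquad(g\in C_c^\infty).\tag{B.4}$$

Next we show that

$$\liminf_nF_n(f_n)\ge F(f).\tag{B.5}$$

Pass to a subsequence that attains the lower limit, and along which $f_n\to f_\infty$ weakly$^*$ in $L^\infty$. Since $F_n(f_n)\le F_n(0)\le\|\psi\|_\infty^2$, condition (H3) shows that $d_ne_{f_n}$ is bounded in $L^2(B_R)$ for each $R$. By Lemma 2.2,

$$|D_nf_n(u,s)|\le d_n\{e_{f_n}(u)+e_{f_n}(u+s/d_n)\}\,\rho_n(u,u+s/d_n)^{-1}.$$

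By the Cauchy–Schwarz inequality and (H3), $D_nf_n$ is uniformly integrable on $B_R\times B_1$. The same holds on $B_R\times B_R$ for every integer $R$, because

$$D_nf_n(u,s)=\sum_{j=0}^{R-1}D_nf_n\Big(u+\frac{js}{Rd_n},\frac sR\Big),$$

and each of these changes of variables has Jacobian $R^{-d}$.

By the Dunford–Pettis theorem, a further subsequence of $D_nf_n$ converges weakly in $L^1$ on bounded sets, to a limit $D$. Testing against smooth functions shows that $f_\infty\in W^{1,1}_{\rm loc}$ and $D=s^T\nabla f_\infty$.

Let $\chi(u,s)$ be bounded with compact support, and let $L>0$. The functions $\min\{k_n,k,L\}$ are bounded and converge in measure to $\min\{k,L\}$. Hence

$$\iint(D_nf_n)^2k_n\ge\iint(2\chi D_nf_n-\chi^2)\min\{k_n,k,L\}\to\iint(2\chi D-\chi^2)\min\{k,L\}.$$

Taking the supremum over $\chi$ and $L$ gives $\liminf_nd_n^2\mathcal E_n(f_n)\ge\mathcal E(f_\infty)$. In particular, $f_\infty\in W^{1,2}(\pi)$. The $L^2$ term is also lower semicontinuous, since $\pi_n\to\pi$ in $L^1$ and the $f_n$ are uniformly bounded. As $F(f_\infty)\ge F(f)$, this proves (B.5).

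Since $f_n$ minimizes the quadratic functional $F_n$, we have $\|f_n-g\|^2_{L^2(\pi_n)}\le F_n(g)-F_n(f_n)$. Apply (B.4) and (B.5), and then let $g\in C_c^\infty$ tend to $f$ in $W^{1,2}(\pi)$. This gives $\|f_n-f\|_{L^2(\pi_n)}\to0$.

The resolvents are contractions and preserve bounded functions. By iteration, the convergence therefore holds for every polynomial in the resolvents. By the Weierstrass theorem it holds for the function $r\mapsto e^{-t(1/r-1)}$, which extends continuously to $[0,1]$. That is, $\|e^{-tA_n}\psi-T_t\psi\|_{L^2(\pi_n)}\to0$. Finally,

$$\|K_n^{m_n}-e^{-tA_n}\|\le\sup_{0\le\lambda\le d_n^2}\big|(1-\lambda/d_n^2)^{m_n}-e^{-t\lambda}\big|\to0 .\qquad\square$$

PROOF OF THEOREM 2.3.1. Lemmas B.1 and 2.1 give (H1) and (H2) in probability. It follows that $\nu_{\theta_*}$ almost surely has a density and a finite third moment. This proves the assertion about $V$. The first half of (H3) holds in probability, by (A.1) and (2.2).

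For the second half, work under $P_\theta$ with the coordinate centered at $\theta$. Write

$$\rho_n(u,u+s/d_n)^{-2}=\prod_i(1+\Delta_i)=Y_n+Y_n',$$

where $Y_n$ is the part on the event $\{\max_i\Delta_i\le1\}$. By (L), uniformly on $B_R\times B_1$,

$$E_\theta Y_n^2\le(1+3E_\theta\Delta)^n=O(1),\qquad E_\theta Y'_n\le2nE_\theta[\Delta;\Delta>1]\,(1+E_\theta\Delta)^{n-1}\to0 .$$

Thus $\|Y_n\|_{L^2(B_R\times B_1)}=O_{\mathbb P}(1)$ and $\|Y_n'\|_{L^1(B_R\times B_1)}=o_{\mathbb P}(1)$ for every integer $R$. By (2.2), these statements remain true after recentering at $u_n$.

Suppose that, along a subsequence, the two sides of (2.8) differ by more than $\delta$ with probability at least $\delta$. We have used countably many sequences that are $o_{\mathbb P}(1)$. Along a further subsequence, they all converge to 0 almost surely.

We have also used countably many sequences $(\xi_{n,j})_n$, $j\ge1$, that are $O_{\mathbb P}(1)$. Choose $C_j$ and $n_j$ so that $\mathbb P(\xi_{n,j}>C_j)\le\delta2^{-j-1}$ for $n\ge n_j$. With probability at least $\delta/2$, the difference in (2.8) exceeds $\delta$ while $\xi_{n,j}\le C_j$ for all $j$ with $n_j\le n$. Hence this happens infinitely often at some sample point where all the almost sure convergences hold.

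Along those $n$, conditions (H1)–(H3) hold. Lemma B.2 and the Markov property then show that the difference in (2.8) tends to 0, which is a contradiction. $\square$
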